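# A Bethe Variational Principle for Community Detection on Arbitrary Sparse Graphs, down to $r=\sqrt{\rho(B)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering with the Bethe-Hessian $H_r$ rests on the premise that the Bethe free energy bounds the true one from above. This is known for ferromagnets, but community detection adds a repulsive term that balances the classes. This article determines the temperatures at which the premise survives on every sparse graph. For graphs with uniformly integrable degrees, any number of short loops, and $r$ bounded away from one, it holds up to $o(n)$ whenever $r\ge\sqrt{\rho(B)}$, where $B$ is the non-backtracking matrix. For every $d\ge3$ and $1<r<\sqrt{d-1}$, it fails by order $n$ on some $d$-regular graphs. The bound also covers couplings of both signs when short frustrated cycles are rare. We deduce a Cheeger-type alternative that needs no generative model. If, at a bounded $r$ in the above range, the second eigenvalue of $H_r$ stays below a negative constant, then either the spectral embedding concentrates partly on a small set containing a dense subgraph, or the two-class block model has an exponentially large Bayes factor against the one-class model.

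## 1. Introduction

The Bethe-Hessian of a graph with adjacency matrix $A$ and degree matrix $D$ is
$$H_r=(r^2-1)I_n+D-rA .$$
Building on Saade et al. (2014), the algorithm of Dall'Amico, Couillet and Tremblay (2021) estimates the number of communities by counting its negative eigenvalues at $r=\sqrt{\rho(B)}$. The physical justification, in their Section 2.3.2 and Appendix D, has three steps:

1. $H_r$ is proportional to the Hessian of the *Bethe free energy* of an Ising model at zero magnetization.
2. The Bethe free energy is an *upper bound* on the true free energy.
3. Each negative eigenvalue therefore signals an ordered state. The first aligns all spins, and the others are *excited states* that carry the communities.

Step 1 is an identity. Step 2 is obtained there by treating the Bethe product of marginals as a probability distribution, which is legitimate on trees. Step 3 requires the bound to remain true after the aligned state has been excluded. As those authors stress, the algorithm is meant for real networks, which are neither random nor tree-like. We study Steps 2 and 3 on a fixed, arbitrary graph.

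### 1.1 Community Detection on a Given Graph

Let $\mathcal G(\mathcal V,\mathcal E)$ be a simple graph with $n$ nodes, at least one edge, and degrees $d_i$. Consider two Poisson degree-corrected models (Karrer and Newman, 2011). In the first, $A_{ij}$ has mean $d_id_j/(2|\mathcal E|)$. In the second, this mean is multiplied by $1+\sigma_i\sigma_j/r$, with $\boldsymbol\sigma$ uniform on $\{\pm1\}^n$. The ratio of their likelihoods at $\mathcal G$ is the *Bayes factor*
$$\Lambda_r=2^{-n}\sum_{\boldsymbol\sigma}\ \prod_{(ij)\in\mathcal E}\Big(1+\frac{\sigma_i\sigma_j}{r}\Big)\exp\Big(-\frac{(\boldsymbol d^T\boldsymbol\sigma)^2-\|\boldsymbol d\|^2}{4r|\mathcal E|}\Big).\tag{1}$$
The product is the ferromagnet of Step 1 and rewards small cuts. The exponential penalizes unbalanced cuts. At zero magnetization the Bethe approximation predicts $\log\Lambda_r=o(n)$. The question is whether a direction of descent of that approximation forces the exact $\Lambda_r$ to be large.

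### 1.2 The Bethe Approximation: Related Work

For block models, the detectability threshold predicted by Decelle et al. (2011) is established for two symmetric classes (Massoulié, 2014; Mossel et al., 2015). It is reached by $B$ (Bordenave et al., 2018), and the negative eigenvalues of $H_r$ and their eigenvectors have been analyzed by Stephan and Zhu (2025) and Dong and McKenzie (2026a,b). These results use the randomness of the graph. For a given graph, Zhang and Moore (2014) proposed a significance criterion based on belief propagation, supported by the cavity method.

The main deterministic result is due to Ruozzi (2012), who proved a conjecture of Sudderth et al. (2007): Step 2 holds for attractive binary models on every graph. The model (1) is not attractive. Nor can one simply condition a ferromagnet on balance, since an ordered ferromagnet can put exponentially small mass on balanced configurations. Saade et al. (2017) bound the ferromagnetic partition function in the opposite direction, at high temperature. Arguments based on uniqueness of the Gibbs measure (see Dembo et al., 2013) stop at $r=\rho(B)$ on regular graphs.

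The value $\sqrt{\rho(B)}$ has appeared in homogeneous settings. It is the point where the annealed free energy of the antiferromagnet on random regular graphs ceases to be exact (Coja-Oghlan et al., 2022). It is also the factor-of-i.i.d. threshold of the free Ising measure on regular trees (OpenAI, 2026). We know of no earlier variational bound that reaches it on all sparse graphs and at all magnetizations.

### 1.3 Contributions

Call a sequence of graphs *sparse* if its degrees are uniformly integrable:
$$\lim_{\Delta\to\infty}\limsup_{n\to\infty}\frac{\mathrm{vol}_\Delta}{n}=0,\qquad \mathrm{vol}_\Delta=\sum_{i:\,d_i>\Delta}d_i .$$
This implies $|\mathcal E|=O(n)$ and $d_{\max}=o(n)$. Our results are the following.

1. On sparse graphs, Step 2 holds for the model (1) up to $o(n)$, provided $r\ge\sqrt{\rho(B)}$ and $r$ is bounded away from one. This is a special case of a non-asymptotic bound for Ising models with arbitrary fields, signed couplings and low-rank repulsion (Theorem 1).
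2. The value $\sqrt{\rho(B)}$ cannot be lowered, even for regular graphs (Theorem 2).
3. For bounded $r$ in the same range, $k\ge2$ eigenvalues of $H_r$ below a negative constant certify either a small dense subgraph or an exponentially large total weight of balanced cuts (Theorem 3). The latter persists under $k-1$ balance constraints.

Section 2 states and proves the variational principle. Section 3 applies it to $H_r$, and Section 4 discusses its limits. Elementary computations and the proof of Theorem 2 are in the appendices.

### 1.4 Notation

- $s_p^\uparrow(M)$ is the $p$-th smallest eigenvalue of $M$, $\rho(M)$ its spectral radius and $\|M\|$ its operator norm.
- $e(S)$ is the number of edges inside $S\subset\mathcal V$, and $\mathrm{cut}(S)$ the number leaving it.
- For edge weights $p_e\ge0$, the matrix $B_p$ is indexed by directed edges, with $(B_p)_{(ij),(kl)}=p_{kl}\,\delta_{jk}(1-\delta_{il})$. Unit weights give $B$.
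- For edge weights $|c_e|<1$, the *weighted Bethe-Hessian* $M_c$ is the symmetric matrix with quadratic form
$$Q_c(\boldsymbol f)=\sum_if_i^2+\sum_{(ij)\in\mathcal E}\frac{c_{ij}^2(f_i^2+f_j^2)-2c_{ij}f_if_j}{1-c_{ij}^2}.$$
If all weights equal $1/r$, then $M_c=H_r/(r^2-1)$.

We will use several times that each edge term can be written
$$\frac{c^2(f_i^2+f_j^2)-2cf_if_j}{1-c^2}=\frac{(f_j-cf_i)^2}{1-c^2}-f_j^2 .\tag{2}$$

## 2. The Bethe Free Energy on an Arbitrary Graph

### 2.1 Informal Statement of the Main Result

Suppose that the true free energy exceeded the Bethe one by order $n$, and look at a magnetization where the excess is largest. There, the Bethe free energy is the more curved of the two. The true covariance matrix must then dominate the inverse of a weighted Bethe-Hessian, apart from a few directions.

The diagonal of the true covariance is fixed by the magnetization, because spins are binary. When $r\ge\sqrt{\rho(B)}$, local test vectors show that the inverse Bethe-Hessian already accounts for this whole diagonal. Unfrustrated loops only increase its contribution. A small strictly convex perturbation then gives a contradiction.

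### 2.2 Main Result

#### 2.2.1 Model and Setting

Given couplings $t_e\in(-1,1)$ and a $C^2$ function $\psi:\mathbb R^n\to\mathbb R$, let
$$w(\boldsymbol\sigma)=e^{\psi(\boldsymbol\sigma)}\prod_{(ij)\in\mathcal E}(1+t_{ij}\sigma_i\sigma_j),\qquad Z=2^{-n}\sum_{\boldsymbol\sigma}w(\boldsymbol\sigma).$$
The *true free energy* at magnetization $\boldsymbol m\in[-1,1]^n$ is
$$F(\boldsymbol m)=\min\big\{D_{\rm KL}(\nu\,\|\,\mathrm{unif})-\mathbb E_\nu\log w\ :\ \mathbb E_\nu\boldsymbol\sigma=\boldsymbol m\big\},$$
so that $\log Z=-\min F$.

Let $\iota(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$. It takes values in $[0,\log2]$ and satisfies $\iota''(x)=1/(1-x^2)$. Let $I_t(x,y)$ be the least value of $D_{\rm KL}(b\,\|\,\pi_t)$ over laws $b$ on $\{\pm1\}^2$ with means $(x,y)$, where $\pi_t(\sigma,\sigma')=(1+t\sigma\sigma')/4$. The *Bethe free energy* is
$$F_{\rm Bethe}=F_0-\psi,\qquad F_0(\boldsymbol m)=\sum_i\iota(m_i)+\sum_{(ij)\in\mathcal E}\big[I_{t_{ij}}(m_i,m_j)-\iota(m_i)-\iota(m_j)\big].$$
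Note that $F_0(\boldsymbol 0)=0$.

**Assumption 1.** *For some $t_0\in(0,1)$, some integer $\ell\ge0$ and some $\kappa\ge0$:*

1. *$|t_e|\le t_0$ on every edge;*
2. *$\rho(B_{t^2})\le1$, where $t^2$ denotes the weights $t_e^2$;*
3. *everywhere on $[-1,1]^n$, the matrix $\nabla^2\psi$ has at most $\ell$ negative eigenvalues, and its diagonal entries are at least $-\kappa$.*

For $t_e=\pm1/r$, the second point reads $r\ge\sqrt{\rho(B)}$. The third places no restriction on external fields. It covers (1) with $\ell=1$ and $\kappa=d_{\max}$.

#### 2.2.2 The Variational Principle

A cycle is *frustrated* if the product of its couplings is negative. Let $\mathrm{fr}_L$ count the frustrated cycles of length at most $L$. It is zero when all couplings are positive.

**Theorem 1.** *For all $\varepsilon>0$, $t_0\in(0,1)$ and $\Delta\ge1$, there are constants $K$ and $L$ such that, on every graph, under Assumption 1 and for all $\boldsymbol m\in[-1,1]^n$,*
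$$F(\boldsymbol m)\le F_{\rm Bethe}(\boldsymbol m)+\varepsilon n+K(1+\kappa)(\ell+\mathrm{fr}_L)+2\,\mathrm{vol}_\Delta\log\frac1{1-t_0}.$$

**Corollary 1.** *Consider a sparse sequence of graphs and $r=r_n\ge\max(r_0,\sqrt{\rho(B)})$, with $r_0>1$ fixed. Then*
$$\log\Lambda_r\ge-\min_{\boldsymbol m}\Big\{F_0(\boldsymbol m)+\frac{(\boldsymbol d^T\boldsymbol m)^2}{4r|\mathcal E|}\Big\}-o(n),$$
*where $F_0$ has couplings $1/r$. In particular, $\log\Lambda_r\ge-o(n)$.*

*Proof.* Take $\psi(\boldsymbol x)=-(\boldsymbol d^T\boldsymbol x)^2/(4r|\mathcal E|)$, so that $\Lambda_r\ge Z$. Here $\ell=1$, $\mathrm{fr}_L=0$ and $\kappa=d_{\max}=o(n)$. In Theorem 1, divide by $n$ and let $n\to\infty$, then $\varepsilon\to0$ and $\Delta\to\infty$. ∎

The range of $r$ is optimal. Recall that $\rho(B)=d-1$ on a $d$-regular graph.

**Theorem 2.** *For every $d\ge3$ and $1<r<\sqrt{d-1}$, there are $c_*>0$ and arbitrarily large simple $d$-regular graphs with $\Lambda_r\le e^{-c_*n}$.*

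### 2.3 Proof of Theorem 1

The proof has three elements:

- Section 2.3.1 turns the spectral condition into a local statement about percolation.
- Section 2.3.2 deduces that a weighted Bethe-Hessian cannot strictly dominate the inverse of a correlation matrix.
- Section 2.3.3 shows that a failure of Theorem 1 would produce such a domination.

#### 2.3.1 Percolation on the Universal Cover

Let $\mathcal T_i$ be the tree of non-backtracking walks starting at $i$. Open each of its edges independently, with the probability $p_e$ of the underlying edge of the graph. Let $P_i(R)$ be the probability that the root is connected to depth $R$.

A first-moment bound on $P_i(R)$ is not enough, since $\rho(B_p)$ does not control the number of walks of a fixed length uniformly over graphs. We use mass transport instead (Benjamini et al., 1999).

**Lemma 1.** *For all $\lambda\in(0,1)$, $\Delta\ge1$ and $\delta>0$, there is $R$ with the following property. On every graph with $N$ nodes and degrees at most $\Delta$, if $\max_ep_e\le\lambda$ and $\rho(B_p)\le\lambda$, then $\sum_iP_i(R)\le\delta N$.*

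*Proof.* We may assume that the graph is connected. Let $\mathcal T$ be its universal cover, and fix a lift $\tilde\imath$ of each node $i$. Then $\mathcal T_i$ is $\mathcal T$ rooted at $\tilde\imath$. The deck group acts freely and transitively on each fibre. Hence every deck-invariant function $\Phi\ge0$ on $\mathcal T\times\mathcal T$ satisfies
$$\sum_i\sum_{y\in\mathcal T}\Phi(\tilde\imath,y)=\sum_i\sum_{y\in\mathcal T}\Phi(y,\tilde\imath).\tag{3}$$

Fix $\gamma\in(\lambda,1)$ and generate the percolation in two stages. First, select each edge with probability $p_e/\gamma$. Since $\rho(B_{p/\gamma})<1$, clusters have finite expected size, so almost surely they are all finite. Choose a uniform node in each cluster and direct the edges of the cluster towards it. Every node now has at most one outgoing edge. Second, open each selected edge independently with probability $\gamma$.

Write $R=g+h$. Call a node *high* if a directed open path of length $h$ ends at it. The expected number of such paths that start at a given node is at most $\gamma^h$. By (3),
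$$\sum_i\mathbb P(\tilde\imath\text{ is high})\le N\gamma^h .$$

As out-degrees are at most one, an open self-avoiding path first follows the orientation and then goes against it. Suppose that such a path of length $R$ starts at $\tilde\imath$. Either its first $g$ edges follow the orientation, an event of probability at most $\gamma^g$, or there is a high node within distance $g$ of $\tilde\imath$. A ball of radius $g$ has at most $(\Delta+1)^g$ nodes. Applying (3) to $\Phi(x,y)=\mathbb 1_{\mathrm{dist}(x,y)\le g}\,\mathbb P(y\text{ is high})$ gives
$$\sum_iP_i(R)\le N\big(\gamma^g+(\Delta+1)^g\gamma^h\big).$$
Choose $g$ large, then $h$ large. ∎

#### 2.3.2 A Trace Bound for the Weighted Bethe-Hessian

**Lemma 2.** *For all $\lambda,\eta\in(0,1)$ and $\Delta\ge1$, there are $K'$ and $L$ with the following property. Take a graph with $N$ nodes, degrees at most $\Delta$, and non-zero weights $c_e$ such that $\max_ec_e^2\le\lambda$ and $\rho(B_{c^2})\le\lambda$. Let $\Gamma$ be positive definite with unit diagonal. If*
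$$\boldsymbol f^T\Gamma^{-1}\boldsymbol f\le Q_c(\boldsymbol f)-\eta\|\boldsymbol f\|^2\tag{4}$$
*on a subspace of codimension at most $\ell$, then $N\le K'(\ell+\mathrm{fr}_L)$.*

*Proof.* Take $R$ from Lemma 1, with $p_e=c_e^2$ and $\delta=\eta/6$. Put $P_i=P_i(R)$, $L=2R+1$ and $b=(\Delta+1)^R$.

*Step 1: a test vector on the tree.* Give $\mathcal T_i$ the weights $|c_e|$, and let $\tilde Q$ be the corresponding form. Denote the root by $o$. For $x\ne o$, let $x^-$ be its parent, $c_x$ the weight of the edge $(x^-x)$, and $\bar c(x)$ the product of the weights from $o$ to $x$. Set $\bar c(o)=1$. By (2), every finitely supported $\tilde f$ satisfies
$$\tilde Q(\tilde f)=\tilde f(o)^2+\sum_{x\ne o}\frac{(\tilde f(x)-c_x\tilde f(x^-))^2}{1-c_x^2}.$$

Assign the conductance $\bar c(x)^2/(1-c_x^2)$ to the edge $(x^-x)$. Let $v\in[0,1]$ be the voltage equal to $1$ at $o$ and to $0$ at depths $R$ and beyond. Its energy $\mathcal C$ is the effective conductance. If depth $R$ is empty, then $v=1$ and $\mathcal C=0$. For $\tilde f=\bar c\,v/(1+\mathcal C)$ we get
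$$\tilde Q(\tilde f)=\tilde f(o)=\frac1{1+\mathcal C}\ge1-P_i .\tag{5}$$

The last inequality is due to Lyons (1992), and we recall its proof for $\mathcal C>0$. Let $\omega$ be the distribution of the unit current on depth $R$, and set $Y=\sum_x\omega(x)\mathbb 1_{o\leftrightarrow x}/\bar c(x)^2$. Then $\mathbb EY=1$. With $x\wedge y$ the last common ancestor,
$$\mathbb EY^2=\sum_{x,y}\frac{\omega(x)\omega(y)}{\bar c(x\wedge y)^2}=1+\frac1{\mathcal C},$$
because $\bar c(z)^{-2}-1$ is the resistance of the path from $o$ to $z$. Hence $P_i\ge1/\mathbb EY^2=\mathcal C/(1+\mathcal C)$.

*Step 2: projection to the graph.* Call $i$ *good* if its ball of radius $R$ contains no frustrated cycle. Otherwise, one of the fundamental cycles of a breadth-first tree of this ball is frustrated, and its length is at most $L$. Any given cycle lies in at most $b$ such balls. So at most $b\,\mathrm{fr}_L$ nodes are not good.

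For good $i$, choose signs $\epsilon_j$ on the ball with $\epsilon_i=1$ and $\epsilon_j\epsilon_kc_{jk}=|c_{jk}|$ on its edges. As in covering proofs of the Alon–Boppana bound, take norms along fibres:
$$f^{(i)}_j=\epsilon_j\Big(\sum_{x\text{ above }j}\tilde f(x)^2\Big)^{1/2},$$
and $f^{(i)}_j=0$ outside the ball. This preserves the diagonal terms of the quadratic form. The lifts of an edge match the two fibres, so by Cauchy–Schwarz the off-diagonal terms can only decrease. Thus $Q_c(\boldsymbol f^{(i)})\le\tilde Q(\tilde f)$ and $f^{(i)}_i\ge\tilde f(o)$. With $M=M_c-\eta I_N$, (5) gives
$$2f^{(i)}_i-\boldsymbol f^{(i)T}M\boldsymbol f^{(i)}\ge(1-P_i)+\eta(1-P_i)^2\ge1+\eta-3P_i .$$

Set $\boldsymbol f^{(i)}=\boldsymbol 0$ for the other nodes, and let $X$ have columns $\boldsymbol f^{(i)}$. Summing over $i$,
$$2\operatorname{Tr}X-\operatorname{Tr}(X^TMX)\ge(1+\eta/2)N-2b\,\mathrm{fr}_L .\tag{6}$$
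Each row and column of $X$ has at most $b$ non-zero entries, each of size at most $\sqrt b$. Hence $\|X\|\le b^{3/2}$. Also $\|M\|\le1+\Delta/(1-\sqrt\lambda)$.

*Step 3: the excluded directions.* Write the subspace in (4) as the kernel of a matrix $U$ of rank at most $\ell$. Let $\Pi$ be the orthogonal projection on the row space of $UX$, and put $X'=X(I_N-\Pi)$. Then $UX'=0$, so (4) applies to every column of $X'$.

Completing the square shows that $\Gamma_{ii}\ge2f_i-\boldsymbol f^T\Gamma^{-1}\boldsymbol f$ for all $\boldsymbol f$. Therefore
$$\begin{aligned}N=\operatorname{Tr}\Gamma&\ge2\operatorname{Tr}X'-\operatorname{Tr}(X'^TMX')\\&=2\operatorname{Tr}X-\operatorname{Tr}(X^TMX)-2\operatorname{Tr}(X\Pi)+\operatorname{Tr}(\Pi X^TMX).\end{aligned}$$
The last two terms total at most $\ell\,(2\|X\|+\|X\|^2\|M\|)$ in absolute value. With (6), this gives
$$\eta N/2\le2b\,\mathrm{fr}_L+\ell\,\big(2\|X\|+\|X\|^2\|M\|\big).\qquad∎$$

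#### 2.3.3 A Maximum Principle on the Cube

We now prove Theorem 1, assuming without loss of generality that $\varepsilon\le1$. As in the rounding method of Beck and Fiala (1981), we show that an extremal point has few fractional coordinates. Maximum principles have recently been used for a different Ising inequality by Abdelghani et al. (2026) and Ho (2026).

*Reduction.* Replacing $t_e$ by $t'_e$ changes each of $F$ and $F_{\rm Bethe}$ by at most $\max_\pm|\log(1\pm t_e)-\log(1\pm t'_e)|$. An edge with zero coupling can be deleted.

Delete all edges at nodes of degree above $\Delta$. This accounts for the last term in the theorem. Then multiply the remaining couplings by $1-\xi$, with $\xi=\xi(\varepsilon,t_0,\Delta)>0$ so small that $F-F_{\rm Bethe}$ changes by at most $\varepsilon n/2$. Neither operation increases $\mathrm{fr}_L$. We may thus assume that degrees are at most $\Delta$, that couplings are non-zero, and that
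$$\max_et_e^2\le\lambda,\qquad\rho(B_{t^2})\le\lambda,\qquad\lambda=(1-\xi)^2 .$$

*The maximizer.* Let $\eta=\varepsilon/2$. By continuity (Appendix A), the function
$$F(\boldsymbol m)-F_{\rm Bethe}(\boldsymbol m)+\eta\sum_i\iota(m_i)$$
attains its maximum over the cube at some $\boldsymbol m^*$. Let $W=\{i:|m_i^*|<1\}$ and $N=|W|$.

Suppose $N\ge1$, and let $\Theta$ be the diagonal matrix with entries $\sqrt{1-m_i^{*2}}$, $i\in W$. By Lemma 4 in Appendix A, the Hessians at $\boldsymbol m^*$ in the coordinates of $W$ satisfy
$$\Theta\,\nabla^2F\,\Theta=\Gamma^{-1},\qquad\Theta\,\nabla^2F_0\,\Theta=M_c .$$
Here $\Gamma$ is positive definite with unit diagonal. The matrix $M_c$ belongs to the subgraph induced by $W$, and each $c_e$ has the sign of $t_e$, with $0<|c_e|\le|t_e|$.

The second-order condition at the maximum is
$$\Gamma^{-1}\preceq M_c-\eta I_N-\Theta\,\nabla^2\psi\,\Theta .$$
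The form $\Theta\nabla^2\psi\,\Theta$ is non-negative on a subspace of codimension at most $\ell$, and (4) holds there. The spectral radius of a non-negative matrix is monotone in its entries, so $\rho(B_{c^2})\le\lambda$. Lemma 2 gives
$$N\le K'(\ell+\mathrm{fr}_L),$$
which is also true if $N=0$.

*Rounding the remaining coordinates.* Bound $F(\boldsymbol m^*)$ using the product measure with mean $\boldsymbol m^*$, and compare it with $F_{\rm Bethe}(\boldsymbol m^*)$ term by term.

- The node terms agree, as do the terms of edges with an endpoint outside $W$.
- The Bethe term of an edge inside $W$ is a mutual information, which is non-negative, minus an average of $\log(1+t_e\sigma\sigma')$. The loss on this edge is at most $\log\frac{1+t_0}{1-t_0}$.
- The function $\psi(\boldsymbol x)+\kappa x_i^2/2$ is convex in $x_i$. Jensen's inequality, one coordinate at a time, gives $\mathbb E\psi(\boldsymbol\sigma)\ge\psi(\boldsymbol m^*)-\kappa N/2$.

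Hence
$$F(\boldsymbol m^*)-F_{\rm Bethe}(\boldsymbol m^*)\le\frac N2\Big(\Delta\log\frac{1+t_0}{1-t_0}+\kappa\Big)\le K(1+\kappa)(\ell+\mathrm{fr}_L).$$
By the choice of $\boldsymbol m^*$, the value of $F-F_{\rm Bethe}$ at any other point exceeds this by at most $\eta n\log2\le\varepsilon n/2$. ∎

### 2.4 Comments

The naive mean-field bound cannot replace Theorem 1. At $\boldsymbol m=\boldsymbol 0$ it loses $-\frac12|\mathcal E|\log(1-r^{-2})$, which exceeds $n/4$ on a $d$-regular graph at $r=\sqrt{d-1}$. This loss hides the gain from a slightly negative eigenvalue.

Theorem 1 also applies to disassortative and spin-glass couplings. Take a sparse sequence with $o(n)$ cycles of each fixed length, $r$ as in Corollary 1, and $\psi=0$. Then *every* choice of signs $t_e=\pm1/r$ satisfies $\log Z\ge-o(n)$. The average of $Z$ over all signs is one, so the minimum of $\log Z$ over all signs is $o(n)$.

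## 3. The Negative Eigenvalues of $H_r$

In this section all couplings equal $1/r$, and $Q(\boldsymbol f)=\boldsymbol f^TH_r\boldsymbol f/(r^2-1)$.

### 3.1 Main Result

Lemma 5 in Appendix A bounds $F_0$ by its quadratic part plus a quartic term. In the setting of Corollary 1, it follows that, uniformly over $\boldsymbol m\perp\boldsymbol d$ with $\|\boldsymbol m\|_\infty\le(r-1)/(2r)$,
$$\log\Lambda_r\ge-\frac{\boldsymbol m^TH_r\boldsymbol m}{2(r^2-1)}-\Big(\frac r{r-1}\Big)^3\sum_i(1+d_i)m_i^4-o(n).\tag{7}$$
A well spread negative direction of $H_r$ thus gives an explicit lower bound on the Bayes factor. It remains to treat general eigenvectors and to interpret their number.

Given $U=(\boldsymbol u_1,\dots,\boldsymbol u_{k-1})$ with $|u_{a,i}|\le1+d_i$, define the total weight of the cuts that are balanced along $U$:
$$Z_r(U,\varepsilon)=2^{-n}\sum_{\boldsymbol\sigma:\ \max_a|\boldsymbol u_a^T\boldsymbol\sigma|\le\varepsilon n}\ \prod_{(ij)\in\mathcal E}\Big(1+\frac{\sigma_i\sigma_j}r\Big).$$

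**Theorem 3.** *Fix $k\ge2$, $\eta,\delta>0$ and $1<r_0\le r_1$. Consider a sparse sequence of graphs and $r=r_n\in[r_0,r_1]$ such that*
$$r\ge\sqrt{\rho(B)},\qquad s_k^\uparrow(H_r)\le-\eta(r^2-1).$$
*Let $\boldsymbol x_1,\dots,\boldsymbol x_k$ be orthonormal eigenvectors for the $k$ smallest eigenvalues. Put $\phi_i=(\sum_px_{p,i}^2)^{1/2}$ and $S_0=\{i:\phi_i^2>k/(\delta n)\}$, so that $|S_0|\le\delta n$. There is $c_*>0$ such that, for every $\varepsilon>0$ and all large $n$, at least one of the following holds.*

*(a) We have $\sum_{i\in S_0}\phi_i^2>\eta/(4r^2)$, and some $S\subset S_0$ has $e(S)>(1+\eta/4)|S|$.*

*(b) We have $\Lambda_r\ge e^{c_*n}$, and $Z_r(U,\varepsilon)\ge e^{c_*n}$ for every $U$ as above.*

Case (a) cannot be produced by a set that induces a forest, such as a hub with its star or a dangling tree. In case (b), the $\boldsymbol u_a$ may be the indicators of any partition into $k-1$ classes. The cuts that split each of these classes about evenly still have exponentially large total weight. In this sense, no partition into fewer than $k$ classes accounts for all the order in the graph.

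We need one more lemma.

**Lemma 3.** *Let $r>1$. If $e(S)\le(1+a)|S|$ for all subsets $S$ of the support of $\boldsymbol f$, then $Q(\boldsymbol f)\ge-a\|\boldsymbol f\|^2$. If $r^2\ge\rho(B)$, this always applies with $a=r^2$, and every unit vector with $Q(\boldsymbol x)\le0$ satisfies $\boldsymbol x^TD\boldsymbol x\le4r^2(r^2+1)$.*

*Proof.* By (2) and symmetry, each edge term is at least $-\min(f_i^2,f_j^2)$. With $S_s=\{i:f_i^2>s\}$,
$$Q(\boldsymbol f)\ge\int_0^\infty\big(|S_s|-e(S_s)\big)\,ds\ge-a\|\boldsymbol f\|^2 .$$

A subgraph of minimum degree $d'$ forces $\rho(B)\ge d'-1$. So if $r^2\ge\rho(B)$, every subgraph has a node of degree at most $r^2+1$. Removing such nodes in turn orients the graph with out-degrees at most $r^2+1$. In particular $e(S)\le(r^2+1)|S|$ for all $S$. If $Q(\boldsymbol x)\le0$ and $\|\boldsymbol x\|=1$, Cauchy–Schwarz gives
$$\boldsymbol x^TD\boldsymbol x\le r\,\boldsymbol x^TA\boldsymbol x\le2r\sum_{i\to j}|x_i||x_j|\le2r\sqrt{r^2+1}\,\sqrt{\boldsymbol x^TD\boldsymbol x}.\qquad∎$$

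*Proof of Theorem 3.* Assume that (a) fails. We remove the peaks of the eigenvectors with the localization formula used for Schrödinger operators (Simon, 1983).

Let $\phi_*=\sqrt{k/(\delta n)}$ and $T>0$. Define angles $\alpha_i$ equal to $0$ if $\phi_i\le\phi_*$, equal to $\pi/2$ if $\phi_i\ge e^T\phi_*$, and linear in $\log\phi_i$ in between. For a unit vector $\boldsymbol f$ in the span of the $\boldsymbol x_p$, we have $Q(\boldsymbol f)\le-\eta$ and $|f_i|\le\phi_i$. Set $g_i=f_i\cos\alpha_i$ and $y_i=f_i\sin\alpha_i$. Then
$$Q(\boldsymbol g)+Q(\boldsymbol y)-Q(\boldsymbol f)=\frac{2r}{r^2-1}\sum_{(ij)\in\mathcal E}f_if_j\big(1-\cos(\alpha_i-\alpha_j)\big).$$
Use $1-\cos\alpha\le\alpha^2/2$ and $uv\log^2(u/v)\le(u-v)^2\le u^2+v^2$ for $u,v>0$. By Lemma 3, the right-hand side is at most
$$\frac r{r^2-1}\,\frac{\pi^2}{4T^2}\sum_id_i\phi_i^2\le\frac{\pi^2k\,r^3(r^2+1)}{(r^2-1)T^2}.$$
Fix $T$, independent of $n$, so that this is at most $\eta/4$.

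The vector $\boldsymbol y$ is supported on $S_0$, and $\|\boldsymbol y\|^2\le\min(1,\sum_{S_0}\phi_i^2)$. Whichever condition of (a) fails, Lemma 3 gives $Q(\boldsymbol y)\ge-\eta/4$. Therefore
$$Q(\boldsymbol g)\le-\eta/2,\qquad\|\boldsymbol g\|_\infty\le e^T\sqrt{k/(\delta n)} .$$

Since $\boldsymbol g$ is linear in $\boldsymbol f$, for any $U$ we can choose $\boldsymbol f$ so that $\boldsymbol g$ is orthogonal to the $k-1$ vectors $\boldsymbol u_a$. Put $\boldsymbol m=s\sqrt n\,\boldsymbol g$. By Lemma 5 and $|\mathcal E|=O(n)$, for a small enough constant $s>0$,
$$F_0(\boldsymbol m)\le-s^2\eta n/4+O(s^4n)\le-2c_*n ,$$
with $c_*>0$ independent of $n$, $U$ and $\varepsilon$. Taking $\boldsymbol u_1=\boldsymbol d$, Corollary 1 gives $\Lambda_r\ge e^{c_*n}$ for large $n$.

For general $U$, let $\psi(\boldsymbol x)=-\frac{K_1}n\sum_a(\boldsymbol u_a^T\boldsymbol x)^2$, where the constant $K_1$ satisfies $K_1\varepsilon^2n\ge|\mathcal E|$. Assumption 1 holds with $\ell=k-1$ and $\kappa=2K_1k(1+d_{\max})^2/n=o(n)$. As $\psi(\boldsymbol m)=0$, Theorem 1 gives $\log Z\ge2c_*n-o(n)$, uniformly in $U$. Finally,
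$$Z\le Z_r(U,\varepsilon)+2^{|\mathcal E|}e^{-K_1\varepsilon^2n}\le Z_r(U,\varepsilon)+1.\qquad∎$$

### 3.2 Side Comments

#### 3.2.1 Relation to the Detectability Threshold

The margin $\eta$ in Theorem 3 is arbitrary. In the stochastic block model with mean degree $\bar d\ge2$, each assortative direction above the detectability threshold gives an eigenvalue of $H_{\sqrt{\bar d}}$ below a negative constant (Stephan and Zhu, 2025, Theorem 3). The spectral hypothesis is therefore at the scale of the threshold itself, with no constant factor lost.

#### 3.2.2 The Eigenvalues Inside the Bulk

The embedding of Dall'Amico et al. (2021) uses null vectors of $H_\zeta$ with $\zeta\le\sqrt{\rho(B)}$. Below that radius the variational principle can fail, but these vectors still yield cuts through a Cheeger inequality. The proof is the Cauchy–Schwarz argument of Mohar (1989). Zhang and Rohe (2018) give a related interpretation of regularized Laplacians.

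**Proposition 1.** *On any graph, let $H_\zeta\boldsymbol x=\boldsymbol 0$ with $\zeta>1$. Let $\boldsymbol f$ be the positive or the negative part of $\boldsymbol x$, assumed non-zero and normalized, and put $\mu=\boldsymbol f^T(D-I_n)\boldsymbol f/\zeta$. Then $\mu\ge1$, and some level set $S=\{i:f_i^2>s\}$ with $s\ge 0$ has $\sum_{i\in S}(d_i-2)>0$ and*
$$\frac{\mathrm{cut}(S)}{\sum_{i\in S}(d_i-2)}\le\frac{\sqrt{(\zeta^2-1)(\mu^2-1)}}{\zeta\mu-1}.$$

*Proof.* Write $\boldsymbol x=\boldsymbol x_+-\boldsymbol x_-$. Then $\boldsymbol x_\pm^TH_\zeta\boldsymbol x_\pm=-\zeta\,\boldsymbol x_+^TA\boldsymbol x_-\le0$. Hence $\zeta+\mu\le\boldsymbol f^TA\boldsymbol f\le\boldsymbol f^TD\boldsymbol f=\zeta\mu+1$, which gives $\mu\ge1$. The level sets $S_s$ satisfy $\int_0^\infty\sum_{S_s}(d_i-2)\,ds=\zeta\mu-1>0$ and
$$\int_0^\infty\mathrm{cut}(S_s)\,ds=\sum_{(ij)\in\mathcal E}|f_i^2-f_j^2|\le\sqrt{(\boldsymbol f^TD\boldsymbol f)^2-(\boldsymbol f^TA\boldsymbol f)^2}\le\sqrt{(\zeta^2-1)(\mu^2-1)}.$$
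Discard the levels at which $\sum_{S_s}(d_i-2)\le0$ and compare the two integrals over the remaining ones. ∎

The bound is below one when $\mu\ne\zeta$, and this forces $e(S)>|S|$. It is $O(\sqrt{\zeta-1})$ when $\zeta\to1$ with $\mu$ bounded away from one.

## 4. Comments and Conclusions

The radius $\sqrt{\rho(B)}$ entered community detection as the edge of a random spectrum. Theorems 1 and 2 give it a deterministic meaning: it is the lowest temperature down to which the Bethe approximation of the two-class Bayes factor is a valid bound, up to $o(n)$, on all sparse graphs. Theorem 3 then shows what the negative eigenvalues of $H_r$ certify when no block model generated the graph.

The results have limits. They are one-sided, so a graph may have a large Bayes factor without a second negative eigenvalue. The Bayes factor compares two given models and does not show that either is correct. The constants $K$ and $L$ are large, so (7) is an asymptotic statement. Finally, the proof uses binary spins, both in the bound $|c_e|\le|t_e|$ and in the projection from the tree. The correct temperature range for block models with three or more classes is left open.

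## Appendix A. Derivatives of the Two Free Energies

The functions $F$ and $I_t$ are finite, convex and lower semicontinuous on cubes, hence continuous (Rockafellar, 1970, Theorem 10.2). So $F_{\rm Bethe}$ is continuous as well. The second formula below is essentially that of Watanabe and Fukumizu (2009).

**Lemma 4.** *Assume that all couplings are non-zero. Fix $m_i=\pm1$ outside $W$, let $|m_i|<1$ on $W$, and put $\Theta=\mathrm{diag}(\sqrt{1-m_i^2})_{i\in W}$. Then $F$ and $F_0$ are smooth in the coordinates of $W$, with*
$$\Theta\nabla^2F\,\Theta=\Gamma^{-1},\qquad\Theta\nabla^2F_0\,\Theta=M_c .$$
*The matrix $\Gamma$ is positive definite with unit diagonal. The matrix $M_c$ belongs to the subgraph induced by $W$, and $0<c_e/t_e\le1$.*

*Proof.* On this face of the cube, $F$ is the Legendre transform of the log-Laplace transform of a strictly positive measure on $\{\pm1\}^W$. By duality for exponential families (Wainwright and Jordan, 2008, Section 3), it is smooth, and its Hessian is the inverse covariance of the tilted law with mean $\boldsymbol m$. This covariance has diagonal $1-m_i^2$, so it equals $\Theta\Gamma\Theta$ for a correlation matrix $\Gamma$.

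The same argument applies to $I_t$. Its tilted law is $e^{J\sigma\sigma'+h\sigma+h'\sigma'}/z$ with $\tanh J=t$. The covariance is $8\sinh(2J)/z^2$, and the variances are $8(\cosh2J+\cosh2h')/z^2$ and $8(\cosh2J+\cosh2h)/z^2$. The correlation is therefore
$$c=\frac{\sinh2J}{\sqrt{(\cosh2J+\cosh2h)(\cosh2J+\cosh2h')}},$$
and $0<c/t\le1$ because $t=\sinh2J/(\cosh2J+1)$.

After conjugation by $\Theta$, the node terms of $F_0$ give the identity, and an edge inside $W$ gives
$$\begin{pmatrix}1&c\\c&1\end{pmatrix}^{-1}-I_2=\frac1{1-c^2}\begin{pmatrix}c^2&-c\\-c&c^2\end{pmatrix}.$$
If an edge has an endpoint outside $W$, its law is necessarily a product. Its term is then $-\mathbb E\log(1+t\sigma\sigma')$, which is affine in the other magnetization. ∎

**Lemma 5.** *If all couplings equal $t\in(0,1)$ and $\|\boldsymbol m\|_\infty\le(1-t)/2$, then*
$$F_0(\boldsymbol m)\le\tfrac12Q_t(\boldsymbol m)+(1-t)^{-3}\sum_i(1+d_i)m_i^4 .$$

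*Proof.* The power series of $\iota$ gives $z^2/2\le\iota(z)\le z^2/2+z^4/5$ on $[-1,1]$. For an edge with magnetizations $x,y$, put
$$z=\frac{(x-ty)\sigma+(y-tx)\sigma'}{1-t^2}.$$
Under $\pi_t$ this variable is symmetric. It equals $\pm\frac{x+y}{1+t}$ with probability $\frac{1+t}2$ and $\pm\frac{x-y}{1-t}$ otherwise, so $|z|\le1$. The law $(1+z)\pi_t$ has means $(x,y)$. Hence
$$I_t(x,y)\le\mathbb E_{\pi_t}\iota(z)\le\frac{x^2+y^2-2txy}{2(1-t^2)}+\frac{4(x^4+y^4)}{5(1-t)^3}.$$
Subtract $\iota(x)+\iota(y)\ge(x^2+y^2)/2$, sum over edges, and add the node terms. ∎

## Appendix B. Proof of Theorem 2

The argument is of a familiar planted-versus-null kind (compare Coja-Oghlan et al., 2022). The configurations that dominate $\mathbb E\Lambda_r$ cannot occur in a graph with a nearly optimal spectral gap.

Put $t=1/r$ and $q=d-1$. For even $n$, let $\mathcal G$ be the union of $d$ independent uniform perfect matchings. It is simple with probability bounded away from zero. By Friedman (2008), with high probability $A$ has norm at most $2\sqrt q+o(1)$ on the vectors orthogonal to $\boldsymbol 1_n$. Count edges with multiplicity, and write $w_0(\boldsymbol\sigma)=\prod_{(ij)}(1+t\sigma_i\sigma_j)$ and $\bar\sigma=\boldsymbol 1_n^T\boldsymbol\sigma/n$. Then
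$$\Lambda_r=e^{td/2}\,2^{-n}\sum_{\boldsymbol\sigma}w_0(\boldsymbol\sigma)\,e^{-tdn\bar\sigma^2/2}.$$

*First moments.* Fix $\boldsymbol\sigma$ and generate a matching by pairing consecutive nodes in a uniform order. The sequence of spins is then i.i.d. with mean $\bar\sigma$, conditioned on its sum. The conditioning event has probability at least $1/(n+1)$. Hence
$$\mathbb Ew_0(\boldsymbol\sigma)\le(n+1)^d(1+t\bar\sigma^2)^{dn/2}\le(n+1)^de^{tdn\bar\sigma^2/2}.\tag{8}$$

*Balanced configurations.* Choose $t'\in(q^{-1/2},t)$ and $R\ge2$ with $(qt')^R\ge4Rq^{R/2}$. The matrix counting non-backtracking walks of length $R$ is
$$A_R=q^{R/2}\big(\mathsf U_R-q^{-1}\mathsf U_{R-2}\big)\big(A/(2\sqrt q)\big),$$
where the Chebyshev polynomials satisfy $|\mathsf U_j|\le j+1$ on $[-1,1]$. So the event $\mathcal R$ that
$$\boldsymbol\sigma^TA_R\boldsymbol\sigma\le3Rq^{R/2}n\quad\text{for all }\boldsymbol\sigma\text{ with }\bar\sigma=0$$
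has probability $1-o(1)$.

Fix $\boldsymbol\sigma$ with $\bar\sigma=0$, and let $\tau_a$ be the average of $\sigma_i\sigma_j$ over the $a$-th matching. The weight $w_0(\boldsymbol\sigma)$ depends only on $\tau_1,\dots,\tau_d$. Before the conditioning used in (8), this weight turns the pairs of spins into independent samples of $\pi_t$. By Hoeffding's inequality, $\mathbb E[w_0(\boldsymbol\sigma)\mathbb 1_{\min_a\tau_a<t'}]$ is exponentially small.

Now condition on values $\tau_1,\dots,\tau_d\ge t'$, and expose a non-backtracking walk of length $R$ one step at a time. It revisits a node with probability $O(1/n)$. Until then, a step along matching $a$ changes the spin with probability $(1-\tau_a)/2+O(1/n)$. There are $dq^{R-1}\ge q^R$ walks from each node, so
$$\mathbb E[\boldsymbol\sigma^TA_R\boldsymbol\sigma\mid\tau]\ge(qt')^Rn-O(1)\ge4Rq^{R/2}n-O(1).$$

Conditionally, each matching is the image of a fixed one under independent uniform permutations of the two classes. One transposition changes $\boldsymbol\sigma^TA_R\boldsymbol\sigma$ by $O(1)$. By concentration for random permutations (McDiarmid, 1989), $\mathbb P(\mathcal R\mid\tau)$ is exponentially small, uniformly in these $\tau$. Together with (8), this gives $c_1>0$ such that, for large $n$,
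$$\mathbb E[Z_{\rm bal}\mathbb 1_{\mathcal R}]\le e^{-c_1n},\qquad Z_{\rm bal}=2^{-n}\sum_{\bar\sigma=0}w_0(\boldsymbol\sigma).$$

*Other configurations.* A configuration with $|\bar\sigma|\le\varepsilon$ becomes balanced after at most $\varepsilon n/2$ flips. Each flip changes $w_0$ by a bounded factor, and each balanced configuration arises from at most $\sum_{j\le\varepsilon n/2}\binom nj$ others. For a small fixed $\varepsilon>0$ and large $n$, these configurations therefore contribute at most $e^{c_1n/2}Z_{\rm bal}$ to $\Lambda_r$. By (8) and Hoeffding's inequality, those with $|\bar\sigma|>\varepsilon$ contribute at most $2e^{td/2}(n+1)^de^{-\varepsilon^2n/2}$ in expectation.

Thus $\mathbb E[\Lambda_r\mathbb 1_{\mathcal R}]\le e^{-2c_*n}$ for some $c_*>0$. By Markov's inequality, $\Lambda_r\le e^{-c_*n}$ with high probability, and in particular for some simple graph of every large even order. ∎
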